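# Estimating a Common Percentile Threshold in Heterogeneous Panel Data with Interactive Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A threshold can be pooled across heterogeneous units by letting every unit switch regime at the same percentile of its own threshold variable. The percentiles are unknown, and this paper asks what that costs. We assume serially independent data, threshold effects of order $T^{-\alpha}$ with $0<\alpha<1/2$, and $\max(T^{1/2},T^{2\alpha})\ll N=O(T)$. No estimator retains the pooled rate $NT^{1-2\alpha}$. If the threshold variable may load on the common factors, the minimax rate is $\sqrt T$. If it does not, the minimax rate is $\sqrt{NT}\min(1,T^{1/4-\alpha})$. In the second case, the pooled least squares error is asymptotically a normal plus an independent Chernoff variable, and likelihood ratio confidence sets have limiting coverage zero. A kernel score estimator attains the optimal rate in that case without knowledge of $\alpha$, and gives valid confidence sets if $\alpha>1/4$ or $N/T\to0$. For $\alpha>1/4$ and equal error variances, it attains the exact local asymptotic minimax bound of a submodel with Gaussian errors.

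## 1. Introduction

The main attraction of threshold regression in panel data is pooling. When all units switch regime at the same point, that point can be estimated far more precisely than a slope (Hansen, 1999; Miao, Li and Su, 2020; Ditzen, Karavias and Westerlund, 2026). Barassi, Karavias and Zhu (2023), henceforth BKZ, allow for heterogeneous slopes and interactive fixed effects. With threshold effects of order $T^{-\alpha}$, they obtain the rate $NT^{1-2\alpha}$ and the likelihood ratio limit of Hansen (2000).

BKZ also point out an obstacle. Unit-specific threshold effects are identified only if every unit visits both regimes, yet the ranges of the threshold variable in two countries need not overlap. In their application they therefore transform each country's trade openness into its own percentiles and estimate a common percentile. Their theory takes the threshold variable as observed, whereas percentiles must be estimated, one distribution function per unit. How well, then, can a common percentile be estimated?

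We answer this question for serially independent data, under the growth conditions of BKZ together with $N=O(T)$. First, we allow the threshold variable to load on the factors, as BKZ do. The minimax rate is then $\sqrt T$ and least squares attains it. In the worst case, pooling does not improve the rate at all.

We then turn to the case favourable to pooling, in which the threshold variable has no factor loadings. The optimal error is of order

$$
r_{NT}=\frac{1+T^{\alpha-1/4}}{\sqrt{NT}}.\tag{1}
$$

Least squares misses this order when $N/T^{1-4\alpha}\to\infty$, and hence for every $\alpha$ when $N$ and $T$ are proportional. Its likelihood ratio statistic diverges at the true value. We propose a kernel score estimator that attains (1), with a bandwidth that involves no unknown quantity. A lower bound with explicit constants shows when this estimator is efficient.

The closest work is Lee, Liao, Seo and Shin (2021). They show that an estimated threshold index can move the least squares estimator in a time series from super-consistency to a cube-root rate. Our Chernoff term arises by the same smoothing mechanism, which is also familiar from misspecified split points (Bühlmann and Yu, 2002; Banerjee and McKeague, 2007). Those results describe least squares. We add a normal term, caused by a first-stage error that all observations of a unit share. We also bound the accuracy of all estimators and show that, in our problem, the cube-root loss can be avoided.

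Several other ideas have precedents. Smoothed threshold estimation is due to Seo and Linton (2007), where smoothing slows convergence rather than accelerating it. Once sorted, our data resemble the random change-point model of Joseph and Wolfson (1993), who prove consistency of maximum likelihood. In panel quantile regression, Chiang, Galvao and Wei (2026) find a $\sqrt T$ rate under common shocks, and Arellano, Higgins and Weidner (2026) interpret rank noise as Gaussian smoothing. We know of no earlier limit theory or lower bound for a common threshold in estimated percentiles.

Sections 2 to 4 present the model, the estimators and the assumptions. Section 5 studies least squares, Section 6 treats optimal estimation and inference, and Section 7 concludes. All proofs are in the Appendix.

## 2. A Common-Percentile Threshold Model

For $i=1,\dots,N$ and $t=1,\dots,T$, let

$$
\begin{aligned}
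y_{it}&=\beta_{0i}+\beta_i'x_{it}+\delta_i'w_{it}\,\mathbb I\{F_i(q_{it})\le\gamma^0\}+\lambda_i'f_t+\varepsilon_{it},\\
x_{it}&=\Pi_i'f_t+\xi_{it}.
\end{aligned}\tag{2}
$$

Here $x_{it}$ is $K\times1$, $f_t$ contains $m$ unobserved factors, $w_{it}$ is a subvector of $(1,x_{it}')'$, and $q_{it}$ is an element of $x_{it}$. The distribution function $F_i$ of $q_{it}$ is unknown. With $u_{it}=F_i(q_{it})$ observed, (2) would be the semi-homogeneous model of BKZ.

Let $R_{it}$ be the rank of $q_{it}$ within unit $i$. Then

$$
\mathbb I\{u_{it}\le\gamma^0\}=\mathbb I\{R_{it}\le k_i\},\qquad k_i=\sum_{t}\mathbb I\{u_{it}\le\gamma^0\}.
$$

Under serial independence, $k_i\sim\mathrm{Bin}(T,\gamma^0)$. Units that share a percentile therefore do not share a rank. At $T=50$ and $\gamma^0=0.685$, the sample length and estimate in BKZ, the standard deviation of $k_i/T$ would be 6.6 percentage points.

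One could instead postulate that all units switch at the same in-sample rank. The regime at date $t$ would then depend on later observations and on the sample window. Our results concern (2), not that model.

## 3. Estimation

Let $\Gamma\subset(0,1)$ be a compact interval and $\mathcal K=\{k\in\mathbb Z:k/T\in\Gamma\}$. For $k\in\mathcal K$, regress $y_{it}$, unit by unit, on $1$, $\bar x_t=N^{-1}\sum_ix_{it}$, $x_{it}$ and $w_{it}\mathbb I\{R_{it}\le k\}$. This is the Common Correlated Effects (CCE) regression of Pesaran (2006), in the form used by BKZ. Denote the last coefficient by $\hat\delta_i(k)$ and the residuals by $\hat\varepsilon_{it}(k)$. With $RSS(k)=\sum_{i,t}\hat\varepsilon_{it}(k)^2$, define

$$
\hat k=\arg\min_{k\in\mathcal K}RSS(k),\qquad \hat\gamma=\frac{\hat k}{T},\qquad LR(\gamma)=\frac{RSS(\lfloor T\gamma\rfloor)-RSS(\hat k)}{RSS(\hat k)/(NT)}.
$$

Our alternative averages residuals over the ranks at which $k_i$ is likely to fall. Fix $b>0$, and let $\psi(x)=e^{-x^2/2}$ and $h_k=b\sqrt{k(T-k)/T}$. Put

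$$
S_i(k)=\sum_t\psi\Big(\frac{R_{it}-k-1/2}{h_k}\Big)\,\hat\delta_i(k)'w_{it}\,\hat\varepsilon_{it}(k),\qquad S(k)=\sum_iS_i(k).
$$

The kernel score estimator is $\check\gamma=\check k/T$, where $\check k$ minimises $|S(k)|$ over $\hat{\mathcal K}=\{k\in\mathcal K:|k-\hat k|\le\sqrt T\}$. For a normal critical value $z$, the confidence set is

$$
CS=\Big\{\gamma:\ k=\lfloor T\gamma\rfloor\in\hat{\mathcal K},\quad S(k)^2\le z^2\sum_iS_i(k)^2\Big\}.
$$

We recommend $b=1$, which makes the bandwidth equal to the binomial standard deviation.

## 4. Assumptions

Parameters and distributions may change with $(N,T)$. All bounds, including the positive constants $c$ and $C$, are uniform in $i$, $N$ and $T$, so the results hold uniformly over the class defined below. Let $\Gamma^+\subset(0,1)$ be a compact interval with $\Gamma$ in its interior. The smallest eigenvalue is denoted by $l_{\min}$.

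**Assumption P.1 (Sampling).** The $2N+1$ sequences $\{f_t\}$, $\{\xi_{it}\}$, $\{\varepsilon_{it}\}$ are mutually independent. Each is i.i.d. over $t$, with bounded moments of every order. Each $F_i$ is continuous, $E\varepsilon_{it}=0$, $\sigma_i^2=E\varepsilon_{it}^2\ge c$, and $l_{\min}(\mathrm{Var}\,\xi_{it})\ge c$.

**Assumption P.2 (Loadings).** $\Pi_i$ and $\lambda_i$ are nonrandom and bounded, and $l_{\min}(\bar\Pi\bar\Pi')\ge c$, where $\bar\Pi=N^{-1}\sum_i\Pi_i$.

**Assumption P.3 (Threshold Effects).** i) $[\gamma^0-c,\gamma^0+c]\subset\Gamma$, and $\delta_i=C_{0,i}T^{-\alpha}$ with nonrandom bounded $C_{0,i}$ and fixed $\alpha\in(0,1/2)$. ii) Each moment of $(f_t,\xi_{it})$ given $u_{it}=u$ is bounded on $\Gamma^+$. iii) $D_i(u)=E[(C_{0,i}'w_{it})^2\mid u_{it}=u]$ is Lipschitz on $\Gamma^+$, and $D_i:=D_i(\gamma^0)\ge c$.

**Assumption P.4 (Identification).** For $\gamma\in\Gamma^+$, the second moment matrix of $(1,f_t',x_{it}',w_{it}'\mathbb I\{u_{it}\le\gamma\})'$ has $l_{\min}\ge c$. For each $\epsilon>0$, the linear projection of $C_{0,i}'w_{it}\mathbb I\{u_{it}\le\gamma^0\}$ on this vector has residual variance at least $c_\epsilon>0$ when $|\gamma-\gamma^0|\ge\epsilon$.

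**Assumption P.5 (Growth).** As $(N,T)\to\infty$, $T^\alpha/\sqrt N\to0$, $\sqrt T/N\to0$ and $N=O(T)$.

**Assumption I (Idiosyncratic Threshold Variable).** The column of $\Pi_i$ corresponding to $q_{it}$ is zero for every $i$.

Assumptions P.2 to P.4 are counterparts of conditions in BKZ, and the first two limits in P.5 are theirs. Serial independence, moments of every order, $N=O(T)$ and a threshold effect in every unit are stronger than what they impose on the semi-homogeneous model. Assumption I is used only where stated. It leaves the factors in the errors and in the other regressors.

We write

$$
\omega^2=\gamma^0(1-\gamma^0),\qquad D=\frac1N\sum_iD_i,\qquad H=\frac{\sum_iD_i^2}{ND^2},\qquad \phi=\frac{\sum_i\sigma_i^2D_i}{ND^2}.
$$

## 5. Asymptotic Theory for Least Squares

Theorem 1 allows a factor structure in the threshold variable. Let $\Phi$ be the standard normal distribution function, and define

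$$
\chi_i(f_t)=\mathbb P(u_{it}\le\gamma^0\mid f_t),\qquad \varsigma_i^2=E[\chi_i(1-\chi_i)],\qquad \zeta_i=\frac1{\sqrt T}\sum_t\{\chi_i(f_t)-\gamma^0\}.
$$

**Theorem 1.** *Let Assumptions P.1–P.5 hold.*

*i) $\sqrt T(\hat\gamma-\gamma^0)=O_p(1)$.*

*ii) If $\varsigma_i\ge c$, then $\sqrt T(\hat\gamma-\gamma^0)=\zeta+o_p(1)$, where $\zeta$ solves*

$$
\sum_iD_i\big\{2\Phi\big((\zeta-\zeta_i)/\varsigma_i\big)-1\big\}=0.
$$

*If also $\chi_i=\chi$ for all $i$ and $\mathrm{Var}\,\chi(f_t)\ge c$, then $\zeta/\sqrt{\mathrm{Var}\,\chi(f_t)}\stackrel d\to N(0,1)$ and $LR(\gamma^0)\stackrel p\to\infty$.*

*iii) There are two data generating processes satisfying the assumptions such that every estimator $\tilde\gamma$ has $\mathbb P(|\tilde\gamma-\gamma^0|\ge c/\sqrt T)\ge0.3$ under one of them. This holds even if the factors and the levels $F_i^{-1}(\gamma^0)$ are known.*

The leading error $\zeta$ depends on the data only through the factor path. A run of low factor values raises the share of low-regime periods in many units at once, and more units cannot correct this. Under Assumption I, $\zeta=0$ and a finer analysis is needed. Define

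$$
r_1=\Big(\frac{\pi\omega^2H}{2NT}\Big)^{1/2},\qquad r_2=\Big(\frac{8\pi\omega^2\phi}{NT^{2-2\alpha}}\Big)^{1/3}.
$$

Let $\mathcal C=\arg\max_x\{B(x)-x^2\}$ be the Chernoff variable, where $B$ is a two-sided standard Brownian motion.

**Theorem 2.** *Let Assumptions P.1–P.5 and I hold.*

*i) If $r_1/(r_1+r_2)\to\varpi\in[0,1]$, then*

$$
\frac{\hat\gamma-\gamma^0}{r_1+r_2}\stackrel d\to\varpi\mathcal Z+(1-\varpi)\mathcal C,
$$

*where $\mathcal Z\sim N(0,1)$ is independent of $\mathcal C$.*

*ii) $LR(\gamma^0)\stackrel p\to\infty$. Likelihood ratio confidence sets with $O_p(1)$ critical values therefore have coverage tending to zero.*

Least squares behaves like a noisy weighted median of the $k_i/T$. The normal term is the sampling error of that median, which explains the factor $\pi/2$. The Chernoff term comes from the regression errors, once the dispersion of the $k_i$ has rounded off the kink in the criterion. Since $r_2/r_1$ is of order $(N/T^{1-4\alpha})^{1/6}$, the Chernoff term dominates when $N/T^{1-4\alpha}\to\infty$.

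## 6. Optimal Estimation and Inference

The kernel score estimator has no cube-root term.

**Theorem 3.** *Let Assumptions P.1–P.5 and I hold.*

*i) Both $\check\gamma-\gamma^0$ and the diameter of $CS$ are $O_p(r_{NT})$.*

*ii) If also $\alpha>1/4$ or $N/T\to0$, then $\mathbb P(\gamma^0\in CS)\to2\Phi(z)-1$ and $(\check\gamma-\gamma^0)/\sqrt{V_b}\stackrel d\to N(0,1)$, where*

$$
V_b=\frac{\omega^2H}{NT}(1+b^2)\arcsin\frac1{1+b^2}+\frac{\sqrt\pi\,\omega\phi}{NT^{3/2-2\alpha}}\Big(b+\frac1b\Big).
$$

The extra condition in part ii) makes the estimation error large relative to the spacing $1/T$ of the ranks.

For the lower bound it suffices that each $F_i$ is unknown up to location. Fix $\gamma_*$ in the interior of $\Gamma$, let $\omega_*^2=\gamma_*(1-\gamma_*)$, and define the asymmetric Laplace density

$$
g(x)=\omega_*^2\exp\{-x(\gamma_*-\mathbb I\{x<0\})\}.
$$

Consider the following submodel.

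- $w_{it}=1$ and $x_{it}=(q_{it},f_t+\xi_{2,it})'$, with $f_t$ and $\xi_{2,it}$ standard normal.
- $q_{it}-\kappa_i$ has density $g$ and $\varepsilon_{it}\sim N(0,\sigma_i^2)$. All these variables are independent.
- $|C_{0,i}|$ and $\sigma_i$ are bounded away from zero and infinity, and $\lambda_i$ is bounded.
- The factors are observed, and only $\gamma^0$ and $\kappa_1,\dots,\kappa_N\in[-1,1]$ are unknown.

For $\gamma^0$ near $\gamma_*$ this submodel satisfies P.1–P.4 and I. In particular, P.4 follows from linear independence and compactness. Put

$$
V^*=\begin{cases}\dfrac{\omega_*^2}{NT},&\alpha\le1/4,\\[2ex]\dfrac{2\sqrt\pi\,\omega_*}{T^{3/2-2\alpha}\sum_iD_i/\sigma_i^2},&\alpha>1/4.\end{cases}
$$

**Theorem 4.** *In this submodel, under Assumption P.5,*

$$
\lim_{M\to\infty}\ \liminf_{(N,T)\to\infty}\ \inf_{\tilde\gamma}\ \sup\ E\min\Big\{\frac{(\tilde\gamma-\gamma^0)^2}{V^*},\,4M^2\Big\}\ge1.
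$$

*The infimum is over all estimators. The supremum is over the $\kappa_i$ and over $|\gamma^0-\gamma_*|\le M\sqrt{V^*}$.*

Since $V^*$ is of order $r_{NT}^2$, no estimator has error $o_p(r_{NT})$ uniformly. Thus (1) is the minimax order over any class defined by P.1–P.5 and I that contains the submodel. Comparing $V_b$ with $V^*$ shows more.

- If $\alpha>1/4$ and the $\sigma_i$ are equal, then $V_1/V^*\to1$. The binomial bandwidth is exactly efficient.
- If $\alpha<1/4$, $N/T\to0$ and the $D_i$ are equal, then $V_1/V^*\to\pi/3$. The same bandwidth has efficiency $3/\pi\approx0.955$, and the efficiency tends to one as $b\to\infty$.

Unequal $\sigma_i$ or $D_i$ are known in the submodel, and dividing $y_{it}$ by $\sigma_i$ or $\sqrt{D_i}$ equalises them. The constant in Theorem 4 is therefore sharp for $\alpha>1/4$, and for $\alpha<1/4$ when $N/T\to0$.

The change at $\alpha=1/4$ has a simple reading. A unit's outcomes locate its own split to within about $T^{2\alpha}$ ranks, while the splits are dispersed over about $\sqrt T$ ranks. For $\alpha<1/4$ the dispersion limits accuracy. For $\alpha>1/4$ the regression errors do.

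## 7. Conclusion

Under our assumptions, a common percentile is much harder to estimate than a common level of an observed variable. Factor loadings in the threshold variable can limit every estimator to the rate $\sqrt T$. Without them pooling helps, but likelihood ratio inference fails, and a kernel score attains the optimal rate where least squares may not.

We have not treated serial dependence, panels with $N/T\to\infty$, or the sharp constant at $\alpha=1/4$. The set $CS$ is justified only under Assumption I, and its finite-sample behaviour remains to be studied.

## Appendix: Proofs

### A.1 Notation and preliminary results

Put

$$
\tau=T^{-\alpha},\quad k^0=\lfloor T\gamma^0\rfloor,\quad s=\omega\sqrt T,\quad d_k=|k-k^0|+\sqrt T,\quad \rho=1+\frac{\sqrt T}{N\tau},
$$

and $\mathcal K_M=\{k:|k-k^0|\le M\sqrt T\}$. Constants may depend on a fixed $M$. By P.3 and P.5, $N\tau^2\to\infty$, $T\tau^2\to\infty$ and $\rho=1+o(\sqrt{T/N})=o(\sqrt T)$.

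The *design* is the collection of all $f_t$ and $\xi_{it}$. We write $X\lesssim a$ if $\|X\|_p\le C_pa$ for every finite $p$, uniformly in all indices. Such bounds multiply, by Hölder's inequality. We use four standard facts.

- **(MZ)** For independent, or conditionally independent, centred vectors and $p\ge2$, $\|\sum X_i\|_p\le C_p(\sum\|X_i\|_p^2)^{1/2}$. The constant does not depend on the dimension (Marcinkiewicz–Zygmund).
- **(Ch)** If $\|X(l)-X(k)\|_4\le A\sqrt{|l-k|}$ on an integer interval of length $n$, then $\|\max_{k,l}|X(l)-X(k)|\|_4\le CA\sqrt n$. This is dyadic chaining.
- **(EP)** If $(a_t,u_t)$ are i.i.d. and $a_t\lesssim1$, then $\sup_\gamma|\sum_t(a_t\mathbb I\{u_t\le\gamma\}-Ea_t\mathbb I\{u_t\le\gamma\})|\lesssim\sqrt T$ (van der Vaart and Wellner, 1996, Theorem 2.14.1).
- **(Dec)** For independent $X_i$ and an independent copy $(X_i^*)$, $\|\sum_{i\ne l}h_{il}(X_i,X_l)\|_p\le C\|\sum_{i\ne l}h_{il}(X_i,X_l^*)\|_p$ (de la Peña and Giné, 1999, Theorem 3.1.1).

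The first lemma rescales redundant averages, as in Karabiyik, Reese and Westerlund (2017).

**Lemma 1.** *There is an invertible affine transformation $\hat f_t\lesssim1$ of $\bar x_t$ such that $\lambda_i'f_t$ equals a linear function of $\hat f_t$ plus*

$$
v_{it}=N^{-1}\sum_l\tilde\lambda_i'(\xi_{lt}-E\xi_{lt}),
$$

*with $\tilde\lambda_i$ nonrandom and bounded. Let $z_{it}(\gamma)=(1,\hat f_t',x_{it}',w_{it}'\mathbb I\{u_{it}\le\gamma\})'$. Let $Q_i(\gamma)$ be the residual variance from projecting $C_{0,i}'w_{it}\mathbb I\{u_{it}\le\gamma^0\}$ on $z_{it}(\gamma)$. For large $N$ and $\gamma\in\Gamma^+$,*

$$
\|Ez_{it}(\gamma^0)v_{it}\|\le C/N,\qquad l_{\min}\big(Ez_{it}(\gamma)z_{it}(\gamma)'\big)\ge c,\qquad Q_i(\gamma)\ge c|\gamma-\gamma^0|.
$$

*Proof.* Let $\tilde\xi_t=N^{-1/2}\sum_l(\xi_{lt}-E\xi_{lt})$, with variance $\Omega$. Set $A=(\bar\Pi\Omega^{-1}\bar\Pi')^{-1}\bar\Pi\Omega^{-1}$. Choose a $(K-m)\times K$ matrix $A_\perp$ with $A_\perp\bar\Pi'=0$ and $A_\perp\Omega A_\perp'=I$. Let $\hat f_t$ stack $f_t+N^{-1/2}A\tilde\xi_t$ and $A_\perp\tilde\xi_t$, and take $\tilde\lambda_i=-A'\lambda_i$.

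The second block of $\hat f_t$ is uncorrelated with $v_{it}$, because $A_\perp\Omega A'=0$. The other entries of $z_{it}(\gamma^0)$ have covariance $O(1/N)$ with $v_{it}$, by independence of the $\xi_{lt}$ across units.

Replacing $\hat f_t$ by $f_t$, stacked with an independent standard normal vector, changes all second moments by $O(N^{-1/2})$. So P.4 gives the eigenvalue bound, and bounds $Q_i$ away from zero outside any neighbourhood of $\gamma^0$. Finally, $w_{it}\mathbb I\{u_{it}\le\gamma\}$ is itself a regressor, so P.3 gives $Q_i(\gamma)=|\int_{\gamma^0}^\gamma D_i(u)du|-O(|\gamma-\gamma^0|^2)$. ∎

Let $W_i(k)$ have rows $w_{it}'\mathbb I\{R_{it}\le k\}$. Let $Z_i(k)$ be the full regressor matrix, with $\hat f_t$ in place of $\bar x_t$. Write $P_i(k)$ for its projection matrix and $M_i(k)=I-P_i(k)$. Define

$$
\Delta_i(k)=\{W_i(k_i)-W_i(k)\}\delta_i,\qquad \mu_i(k)=\Delta_i(k)+v_i.
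$$

The residual vector is $M_i(\mu_i+\varepsilon_i)$. Here and below, the argument $k$ is often omitted.

Let $u_{i(j)}$ be the order statistics of unit $i$. By (EP), $\max_j|Tu_{i(j)}-j|\lesssim\sqrt T$. Also by (EP), the sample second moments of $(Z_i(k),W_i(k_i))$ differ from their population values at $\gamma=u_{i(k)}$ by $\lesssim T^{-1/2}$, uniformly in $k$. Since $N=O(T)$, the design event

$$
\mathcal E=\{k_i\in\mathcal K,\ u_{i(k)}\in\Gamma^+,\ l_{\min}(Z_i(k)'Z_i(k))\ge cT\ \text{ for all } i \text{ and } k\in\mathcal K\}
$$

has probability tending to one. Through Section A.4, moment bounds on $X$ refer to $X\mathbb I_{\mathcal E}$. The same approximation gives

$$
\max_{k\in\mathcal K}\big|\,\|M_i\Delta_i\|^2-\tau^2TQ_i(u_{i(k)})\big|\lesssim\tau^2\sqrt T.\tag{A.1}
$$

A subscript $i[j]$ denotes the period in which unit $i$ has rank $j$. Given $(u_{it})_t$, periods are independent. For $j\in\mathcal K$, P.3 shows that the regressors in that period are $\lesssim1$ and that $v_{i[j]}\lesssim N^{-1/2}\le\tau$, also conditionally.

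**Lemma 2.** *Under P.1–P.5, $\hat k-k^0=O_p(\sqrt T)$. Uniformly on $\mathcal K_M$,*

$$
RSS(k)-RSS(k^0)=\tau^2\sum_iD_i\big(|k-k_i|-|k^0-k_i|\big)+o_p(N\tau^2\sqrt T).
$$

*Proof.* Up to a term free of $k$, $RSS(k)$ equals

$$
\sum_i\Big[\|M_i\Delta_i\|^2+2\Delta_i'M_iv_i-v_i'P_iv_i+2\varepsilon_i'(M_i\Delta_i-P_iv_i)-(\varepsilon_i'P_i\varepsilon_i-\sigma_i^2\mathrm{tr}P_i)\Big].
$$

We first show that the last four sums are $o_p(N\tau^2d_k)$, uniformly on $\mathcal K$.

Consider variables indexed by rank that, given $(u_{it})_t$, are independent with bounded moments. By Doob's inequality and (MZ), their partial sums deviate from their conditional means by $\lesssim\sqrt T$, uniformly. Also $k_i-k^0\lesssim\sqrt T$. Hence the maximum over $k$ of $d_k^{-1}$ times their sum between $k$ and $k_i$ is $\lesssim1$. Moreover, $Z_i(k_i)'v_i\lesssim T/N+\sqrt{T/N}$ by Lemma 1 and (MZ). Therefore

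$$
Z_i'\Delta_i\lesssim\tau d_k,\qquad \Delta_i'v_i\lesssim\frac{\tau d_k}{\sqrt N},\qquad Z_i'v_i\lesssim\frac TN+\frac{d_k}{\sqrt N},\tag{A.2}
$$

and in each case the maximum over $k$ of the ratio of the two sides is $\lesssim1$. So the second sum is uniformly $O_p(\sqrt N\tau d_k)$, and the third is uniformly $O_p(T/N+d_k^2/T)=O_p(d_k)$.

For fixed $k$, (MZ) given the design shows that the fourth and fifth sums are $\lesssim\sqrt{N\tau^2d_k}$ and $\lesssim\sqrt N$. Divided by $N\tau^2d_k$, they are $\lesssim T^{-1/4}$ and $\lesssim T^{\alpha-1/2}$. A union bound with a high moment makes them uniformly negligible.

By (A.1), Lemma 1 and $\|\Delta_i(k^0)\|^2\lesssim\tau^2\sqrt T$,

$$
RSS(k)-RSS(k^0)\ge N\tau^2\{c|k-k^0|-O_p(\sqrt T)-o_p(d_k)\}
$$

uniformly. This proves the first claim.

On $\mathcal K_M$, (A.2) gives $\max_k\|P_i\Delta_i\|^2\lesssim\tau^2$. Apply Doob's inequality to the ranks within $M\sqrt T+|k_i-k^0|$ of $k^0$, and use the Lipschitz property of $D_i(\cdot)$. This gives $\max_k|\,\|\Delta_i\|^2-\tau^2D_i|k-k_i|\,|\lesssim\tau^2T^{1/4}$, and the second claim follows. ∎

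**Lemma 3.** *Let P.1–P.5 and I hold. For $j\in\mathcal K$, let $a_{ij}$ be a function of $k_i$ with $|a_{ij}|\le\bar a_j$, where $\bar a_j$ is nonrandom. Put $A_1=\sum_j\bar a_jd_j/\sqrt T$ and $A_2=(\sum_j\bar a_j^2)^{1/2}$. Then both*

$$
\sum_{i,j}a_{ij}\{(\delta_i'w_{i[j]})^2-\tau^2D_i\}\qquad\text{and}\qquad\sum_{i,j}a_{ij}\,\delta_i'w_{i[j]}v_{i[j]}
$$

*are $\lesssim\tau^2\sqrt NA_2+N\tau^2\rho A_1/\sqrt T$.*

*Proof.* Multiply $a_{ij}$ by $\mathbb I\{u_{i(j)}\in\Gamma^+\}$, which changes nothing on $\mathcal E$, and set $\bar a_j=0$ outside $\mathcal K$. Let $\mathbf a\in\mathbb R^T$ have entries $\sum_i\bar a_{R_{it}}$. The rank vectors are independent uniform permutations. So $\mathbf a$ is a sum of $N$ independent vectors of norm $A_2$, whose entries have means at most $A_1/T$. By (MZ),

$$
\|\mathbf a\|\lesssim\sqrt NA_2+NA_1/\sqrt T.
$$

Given all the $u_{lt}$, periods are independent and $(\delta_i'w_{it})^2$ has mean $\tau^2D_i(u_{it})$. By (MZ) over $t$, the first sum centred at these means is $\lesssim\tau^2(\sqrt NA_2+NA_1/\sqrt T)$. Since $D_i(u_{i(j)})-D_i\lesssim d_j/T$, recentring costs $\lesssim N\tau^2A_1/\sqrt T$.

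In the second sum, insert the definition of $v_{it}$. The terms with $l=i$ total $\lesssim\tau A_1$. For $l\ne i$, apply (Dec) given the factors, and then (MZ) over $(l,t)$ given the original sample. This bounds the $L^p$ norm by a constant times that of

$$
\frac{\tau}{\sqrt N}\Big\{\sum_t\Big(\sum_i|a_{i,R_{it}}|\,\|w_{it}\|\Big)^2\Big\}^{1/2}.
$$

Conditioning on all the $u_{lt}$ and using Minkowski's inequality replaces the square root by $C_p\|\mathbf a\|$. The result is $\lesssim\tau(A_2+A_1\sqrt{N/T})\le C\tau A_1$. Finally, $\tau\le N\tau^2\rho/\sqrt T$ by the definition of $\rho$. ∎

We also need bounds on the coefficient errors $\vartheta_i=(Z_i'Z_i)^{-1}Z_i'\mu_i$ and $\nu_i=(Z_i'Z_i)^{-1}Z_i'\varepsilon_i$. Moving from $k$ to $k+n$ within $\mathcal K_M$ changes only $n$ rows of $Z_i$ and $\mu_i$, so it changes $(Z_i'Z_i)^{-1}$ by $\lesssim n/T^2$. With (A.2) and (MZ), this gives the following bounds in the sense of $\lesssim$:

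$$
\begin{array}{l|cccc}
&Z_i'\mu_i&\vartheta_i&Z_i'\varepsilon_i&\nu_i\\\hline
\text{level}&\tau\rho\sqrt T&\tau\rho/\sqrt T&\sqrt T&1/\sqrt T\\
\text{increment}&\tau n&\tau n/T&\sqrt n&\sqrt n/T
\end{array}\tag{A.3}
$$

### A.2 Proof of Theorem 1

Part i) is contained in Lemma 2. For ii), put $k=k^0+x\sqrt T$. Uniformly in $|x|\le M$, Lemma 2 gives

$$
\frac{RSS(k)-RSS(k^0)}{N\tau^2\sqrt T}=\int_0^x\frac1N\sum_iD_i\big(2\mathbb I\{k_i\le k^0+y\sqrt T\}-1\big)\,dy+o_p(1).
$$

Given the factors, the $k_i$ are independent sums of independent Bernoulli variables with means $\chi_i(f_t)$. By the Berry–Esseen and Chebyshev inequalities, the integrand differs from

$$
\mathcal A(y)=N^{-1}\sum_iD_i\{2\Phi((y-\zeta_i)/\varsigma_i)-1\}
$$

by $o(1)$ in $L^1$, uniformly in $y$. The criterion therefore equals $\int_0^x\mathcal A+o_p(1)$ uniformly.

Since $N^{-1}\sum_i\zeta_i^2=O_p(1)$, both $\zeta$ and $1/\inf_{|y|\le M}\mathcal A'(y)$ are $O_p(1)$. Strong convexity and part i) give the expansion. If $\chi_i=\chi$, then $\zeta=\zeta_1$ is asymptotically normal. So $-\int_0^\zeta\mathcal A$ is positive and bounded away from zero in probability. As $RSS(\hat k)/(NT)=O_p(1)$ and $N\tau^2\sqrt T\to\infty$, the statistic $LR(\gamma^0)$ diverges.

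For iii), take $w_{it}=1$ and $x_{it}=q_{it}=f_t+\xi_{it}$, with $f_t\sim N(\theta,1)$ and standard normal $\xi_{it}$ and $\varepsilon_{it}$. Let every unit switch at $q_{it}=0$, so that $\gamma^0=\Phi(-\theta/\sqrt2)$. Compare a fixed $\theta$, for which $\gamma^0$ is interior to $\Gamma$, with $\theta+T^{-1/2}$. The law of the data given the factors is the same under both. The two error probabilities of any test therefore sum to at least $2\Phi(-1/2)>0.6$, while the two values of $\gamma^0$ differ by at least $2c/\sqrt T$. ∎

### A.3 Proof of Theorem 2

*Step 1: increments.* Let $e_{ij}=2\mathbb I\{k_i<j\}-1$. We claim that, for $k$ and $k+n$ in $\mathcal K_M$,

$$
RSS(k+n)-RSS(k)=\sum_i\sum_{j=k+1}^{k+n}\big(\tau^2D_ie_{ij}-2\delta_i'w_{i[j]}\varepsilon_{i[j]}\big)+\mathrm{rem},\tag{A.4}
$$

where $\mathrm{rem}\lesssim o(1)\sqrt{N\tau^2n}+N\tau^2\rho n/\sqrt T$. Indeed,

$$
RSS=\sum_i\big[\|\mu_i+\varepsilon_i\|^2-\vartheta_i'Z_i'\mu_i-(2\vartheta_i+\nu_i)'Z_i'\varepsilon_i\big].
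$$

The increment of the first sum is exactly

$$
\sum_{i,j}\{e_{ij}(\delta_i'w_{i[j]})^2-2\delta_i'w_{i[j]}(v_{i[j]}+\varepsilon_{i[j]})\},
$$

to which Lemma 3 applies with $A_1\le Cn$ and $A_2=\sqrt n$. By (A.3), the increment of the second sum is $\lesssim N\tau^2\rho n/\sqrt T$.

Given the design, the increments in the third sum are independent across units. They are centred, because $\mathrm{tr}P_i$ does not depend on $k$. By (A.3), each is $\lesssim\tau n/\sqrt T+(\tau\rho+1)\sqrt{n/T}=o(\tau\sqrt n)$. Now (MZ) proves the claim.

*Step 2: decomposition.* Put $n_1=Tr_1$, $n_2=Tr_2$ and $n_*=n_1+n_2$. By P.5, $n_*\to\infty$, $n_*=o(\sqrt T)$ and $\rho=o(n_*)$. Since $k_i$ is binomial,

$$
Ee_{ij}=2\Phi((j-k^0)/s)-1+O(T^{-1/2}),\qquad \mathrm{Var}(e_{ij}-e_{ik^0})\le C|j-k^0|/\sqrt T.
$$

Define

$$
\mathcal Z_N=-\frac{\sum_iD_i(e_{ik^0}-Ee_{ik^0})}{D\sqrt{NH}},\qquad B_N(x)=\frac{\sum_i\varepsilon_i'\{W_i(k^0+x)-W_i(k^0)\}\delta_i}{D\sqrt{N\tau^2\phi}}.
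$$

The $k_i$ are independent, so (A.4) and (Ch) give

$$
\begin{aligned}
\mathbb Q(x)&:=\frac{\sqrt{2\pi}\,s}{N\tau^2D}\{RSS(k^0+x)-RSS(k^0)\}\\
&=\sqrt{2\pi}\,s\int_0^x\{2\Phi(y/s)-1\}dy-2n_1x\mathcal Z_N-n_2^{3/2}B_N(x)+\mathcal R(x),
\end{aligned}
$$

where, for $n\le M\sqrt T$,

$$
E\max_{|x|\le n}|\mathcal R(x)|\le o(1)n_2^{3/2}\sqrt n+C\rho n+Cn_1n(n/\sqrt T)^{1/2}.
$$

The integral term is at least $cx^2$ for $|x|\le M\sqrt T$. It equals $x^2(1+o(1))$ for $x=o(\sqrt T)$.

*Step 3: rate.* Increments of $B_N$ over $n$ ranks are $\lesssim\sqrt n$. Hence the expected maximum over $|x|\le n$ of the absolute random part of $\mathbb Q$ is at most $C(n_*n+n_*^{3/2}\sqrt n)$. By Markov's inequality, the probability that $\mathbb Q(x)\le0$ for some $x$ with $2^jn_*<|x|\le\min(2^{j+1}n_*,M\sqrt T)$ is at most $C2^{-j/2}$. Summing over large $j$ and using Lemma 2 gives $\hat k-k^0=O_p(n_*)$.

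*Step 4: limit.* Given the design, $B_N$ has independent increments. By Lemma 3 with $a_{ij}=\sigma_i^2$, an increment over $n$ ranks has conditional variance $n(1+o_p(1))$. Its fourth-moment Lyapunov ratio is $O_p(1/(Nn))$, and the moment bound in Step 3 gives tightness.

So, after linear interpolation, $n_*^{-1/2}B_N(n_*\cdot)$ converges to $B$ on compact sets, with conditional convergence of the finite-dimensional laws. The variable $\mathcal Z_N$ is a function of the design and is asymptotically standard normal, so its limit is independent of $B$. Thus

$$
n_*^{-2}\mathbb Q(n_*x)\Rightarrow x^2-2\varpi x\mathcal Z-(1-\varpi)^{3/2}B(x).
$$

The limit has an almost surely unique minimiser (Kim and Pollard, 1990, Lemma 2.6). By Step 3, both the minimiser and the minimum converge in distribution.

Given $\mathcal Z$, the process $B(\varpi\mathcal Z+\cdot)-B(\varpi\mathcal Z)$ is again a two-sided Brownian motion. Completing the square and rescaling show that the minimiser is distributed as $\varpi\mathcal Z+(1-\varpi)\mathcal C$. This proves i).

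The minimiser is almost surely nonzero, so the minimum is almost surely negative. Also $N\tau^2n_*^2/s\ge c(N\tau^2\sqrt T)^{1/3}\to\infty$. Hence $LR(\gamma^0)$ diverges along every subsequence on which $\varpi$ exists, which proves ii). ∎

### A.4 Proof of Theorem 3

By Theorem 2, $k^0\in\hat{\mathcal K}\subset\mathcal K_2$ with probability tending to one. Put $h=bs$ and

$$
n_3=Tr_{NT}=(\sqrt T+T^{1/4}/\tau)/\sqrt N.
$$

Then $n_3=o(\sqrt T)$ and $\rho=O(n_3)$. Under the condition in ii), $n_3\to\infty$ and $\rho=o(n_3)$.

Say that a process on $\mathcal K_2$ has *size* $a$ if it is $\lesssim a$ and its increments over $n$ steps are $\lesssim a(n/\sqrt T)^{1/2}$. Sizes multiply. A sum of $N$ conditionally independent centred processes of size $a$ has size $\sqrt Na$. By (Ch), a process of size $a$ has a maximum that is $O(a)$ in $L^4$. Its oscillation over $o(\sqrt T)$ steps around $k^0$ is $o_p(a)$.

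*Step 1: estimated coefficients.* Let $\psi_k(j)=\psi((j-k-1/2)/h_k)$ and $\bar\psi_j=e^{-c(j-k^0)^2/T}$. On $\mathcal K_2$,

$$
h_k=h+O(1),\qquad \psi_k(j)\le C\bar\psi_j,\qquad |\psi_{k+n}(j)-\psi_k(j)|\le Cn\bar\psi_j/\sqrt T.
$$

Ranks outside $\mathcal K$ have exponentially small weights and can be ignored. Let $J_i(k)$ have rows $\psi_k(R_{it})w_{it}'$. Then $J_i'Z_i$, $J_i'\mu_i$ and $J_i'\varepsilon_i$ have sizes $\sqrt T$, $\tau\sqrt T$ and $T^{1/4}$. By (A.3), $\vartheta_i$ and $\nu_i$ have sizes $\tau\rho/\sqrt T$ and $1/\sqrt T$. Hence $J_i'M_i\mu_i$ and $J_i'M_i\varepsilon_i$ have sizes $\tau\sqrt T$ and $T^{1/4}$.

Let $L'$ select the threshold coefficients. Then

$$
S_i=(\delta_i+L'\vartheta_i+L'\nu_i)'J_i'M_i(\mu_i+\varepsilon_i)=\delta_i'J_i'(\mu_i+\varepsilon_i)+E_{1i}+E_{2i},
$$

where

$$
\begin{aligned}
E_{1i}&=-\delta_i'J_i'Z_i\vartheta_i+\vartheta_i'LJ_i'M_i\mu_i,\\
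E_{2i}&=-\delta_i'J_i'Z_i\nu_i+\nu_i'LJ_i'M_i\mu_i+(\vartheta_i+\nu_i)'LJ_i'M_i\varepsilon_i.
\end{aligned}
$$

The term $E_{1i}$ has size $\tau^2\rho$. The term $E_{2i}$ has size $\tau+(\tau\rho+1)T^{-1/4}=o(\tau T^{1/4})$. Given the design, the $E_{2i}$ are independent and centred; the quadratic term is centred because $M_iZ_i=0$. So $\sum_i(E_{1i}+E_{2i})$ has size $N\tau^2\{\rho+o(n_3)\}$.

*Step 2: the leading term.* By Lemma 3,

$$
\sum_i\delta_i'J_i'\mu_i-\tau^2\sum_iD_i\sum_j\psi_k(j)\big(\mathbb I\{j\le k_i\}-\mathbb I\{j\le k\}\big)
$$

has size $\tau^2\sqrt NT^{1/4}+N\tau^2\rho=N\tau^2\{\rho+o(n_3)\}$. For levels, use $\bar a_j=C\bar\psi_j$. For increments, use $\bar a_j=Cn\bar\psi_j/\sqrt T+C\mathbb I\{k<j\le k+n\}$.

Put $\Psi(x)=\int_0^x\psi=\sqrt{2\pi}\{\Phi(x)-1/2\}$. The inner sum over $j$ equals $h\Psi((k_i-k)/h)+O(1)$, with a nonrandom bound on the error. For standard normal $\mathcal Z$, Gaussian convolution and the bivariate normal orthant formula give

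$$
E\Psi\Big(\frac{\mathcal Z-y}b\Big)=-\Psi\Big(\frac y{\sqrt{1+b^2}}\Big),\qquad E\Psi(\mathcal Z/b)^2=\arcsin\frac1{1+b^2}.
$$

Since $\Psi$ has bounded variation, Berry–Esseen lets us replace $(k_i-k^0)/s$ by $\mathcal Z$ in these expectations, at cost $O(T^{-1/2})$. Define

$$
Y_i(k)=\tau^2D_ih\,\Psi\Big(\frac{k_i-k}h\Big)+\delta_i'J_i(k)'\varepsilon_i,\qquad U=\frac{\sum_i(Y_i-EY_i)}{N\tau^2}.
$$

Applying (MZ) separately to the two terms of $Y_i$ shows that $U$ has size $n_3$. Uniformly on $\mathcal K_2$,

$$
\frac{S(k)}{N\tau^2}=-Dh\,\Psi\Big(\frac{k-k^0}{s\sqrt{1+b^2}}\Big)+U(k)+O_p(\rho)+o_p(n_3).\tag{A.5}
$$

*Step 3: rates.* The first term on the right of (A.5) is at least $c|k-k^0|$ in absolute value. Since $|S(\check k)|\le|S(k^0)|$, we get $\check k-k^0=O_p(n_3)$.

Each $S_i$ has size $\tau^2\sqrt Nn_3$, so $\max_k(\sum_iS_i^2)^{1/2}=O_p(N\tau^2n_3)$. By (A.5), all ranks accepted by $CS$ lie within $O_p(n_3)$ of $k^0$. This proves i).

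*Step 4: normality.* The first terms of the $Y_i(k^0)$ are independent functions of the design and satisfy Lyapunov's condition. Given the design, the sum of the second terms also satisfies it. By Lemma 3, its conditional variance is $\sqrt\pi\,h\tau^2\sum_i\sigma_i^2D_i\,(1+o_p(1))$. Hence $U(k^0)/\sqrt\Sigma\stackrel d\to N(0,1)$, where

$$
\Sigma=\frac{D^2}N\Big(h^2H\arcsin\frac1{1+b^2}+\frac{\sqrt\pi\,h\phi}{\tau^2}\Big).
$$

Under the condition in ii), and uniformly for $|k-k^0|=O(n_3)$, (A.5) becomes

$$
\frac{S(k)}{N\tau^2}=-\frac{Db}{\sqrt{1+b^2}}(k-k^0)+U(k^0)+o_p(n_3).
$$

The integer nearest to the root of the linear part lies in $\hat{\mathcal K}$ with probability tending to one. So $S(\check k)=o_p(N\tau^2n_3)$, and

$$
\check k-k^0=\frac{\sqrt{1+b^2}}{Db}\,U(k^0)+o_p(n_3).
$$

This gives the variance $V_b$.

For coverage, Step 1 and (MZ) within unit $i$ give

$$
S_i(k^0)-Y_i(k^0)\lesssim\tau^2\rho+o(\tau T^{1/4})+\tau\sqrt{T/N}=o(\tau^2\sqrt Nn_3).
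$$

Chebyshev's inequality, applied first given the design and then to the independent $k_i$, gives $\sum_iY_i(k^0)^2=(N\tau^2)^2\Sigma\,(1+o_p(1))$. Therefore $S(k^0)/\{\sum_iS_i(k^0)^2\}^{1/2}\stackrel d\to N(0,1)$. ∎

### A.5 Proof of Theorem 4

Let $G$ be the distribution function of $g$, so that $G(0)=\gamma_*$ and $g(0)=\omega_*^2$. Write $\gamma^0=G(\eta)$. Give the $\kappa_i$ independent priors with density $p_0(\kappa)\propto\exp\{-1/(1-\kappa^2)\}$ on $(-1,1)$.

The factors and the second regressor are ancillary. Subtract the known terms from $y_{it}$, divide by $\sigma_i$, and drop the index $i$. A unit then supplies $q=(q_t)_t$ and $y\sim N(\mathbf m,I_T)$, where

$$
\mathbf m_t=(\delta/\sigma)\,\mathbb I\{q_t\le\kappa+\eta\}.
$$

We bound its Fisher information $I(\eta)$, with $\kappa$ integrated out, uniformly for $\eta\to0$.

*Step 1: a general bound.* The law of $q$ does not depend on $\eta$. Let $p(\kappa\mid q)$ be the posterior density, $E_q$ the expectation under it, and

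$$
\ell=-\partial_\kappa\log p(\kappa\mid q)=-\frac{p_0'(\kappa)}{p_0(\kappa)}-\sum_t\big(\gamma_*-\mathbb I\{q_t<\kappa\}\big).
$$

Then $E_q\ell=0$, $\ell\lesssim\sqrt T$ and $E\ell^2=T\omega_*^2+O(1)$.

Let $\varphi$ be the $N(0,I_T)$ density. Given $q$, the density of $y$ is $\mathcal L_\eta=E_q\varphi(y-\mathbf m)$, a finite Gaussian mixture whose weights are continuously differentiable in $\eta$. Changing the integration variable to $\kappa+\eta$ shows that $\partial_\eta\mathcal L_\eta=E_q[\ell\varphi(y-\mathbf m)]$. By Cauchy–Schwarz,

$$
I(\eta)\le T\omega_*^2+O(1).\tag{A.6}
$$

*Step 2: weak effects.* Let $\alpha>1/4$, so that $\Lambda=\tau^2\sqrt T\to0$. Put $\mathbf d=\mathbf m-E_q\mathbf m$. Let a star denote quantities evaluated at an independent posterior draw $\kappa^*$. Jensen's inequality gives $\mathcal L_\eta\ge\varphi(y-E_q\mathbf m)\exp(-E_q\|\mathbf d\|^2/2)$. Using this in the denominator and integrating over $y$,

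$$
\int\frac{(\partial_\eta\mathcal L_\eta)^2}{\mathcal L_\eta}\,dy\le e^{E_q\|\mathbf d\|^2/2}\,E_q\big[\ell\ell^*e^{\mathbf d'\mathbf d^*}\big].
$$

Now $\|\mathbf m-\mathbf m^*\|^2=(\delta/\sigma)^2|k-k^*|$, where $k=\#\{t:q_t\le\kappa+\eta\}$. Both $k$ and $k^*$ are marginally $\mathrm{Bin}(T,G(\eta))$, because $(q,\kappa^*)$ has the same law as $(q,\kappa)$. The Hoeffding and Jensen inequalities give $E\exp(\|\mathbf d\|^2/\Lambda)\le C$, and likewise for $E_q\|\mathbf d\|^2$.

Use $|e^x-1-x|\le x^2e^{|x|}$, $E_q\ell=0$ and Hölder's inequality to obtain

$$
I(\eta)\le E\|E_q(\ell\,\mathbf m)\|^2+O(T\Lambda^2).
$$

Since $E_q[\ell\,\mathbb I\{\kappa\ge q_t-\eta\}]=p(q_t-\eta\mid q)$, exchangeability gives

$$
I(\eta)\le(\delta/\sigma)^2\,T\,E\big[p(q_1-\eta\mid q)^2\big]+O(T\Lambda^2).\tag{A.7}
$$

*Step 3: the constant.* Let $q^-=(q_2,\dots,q_T)$. Write one factor of the square in (A.7) as a joint density divided by the marginal density of $q$, and substitute $\kappa=q_1-\eta$. This yields

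$$
E\big[p(q_1-\eta\mid q)^2\big]=g(\eta)\,E\big[p(\kappa\mid\kappa+\eta,q^-)\big]\le g(\eta)\,E\big[p(\kappa\mid q^-)e^{|\kappa-\kappa^*|}\big],
$$

where $\kappa^*$ is now drawn from $p(\cdot\mid q^-)$. The inequality follows from Bayes' rule, the bound $g(\eta+x)\ge g(\eta)e^{-|x|}$, and Jensen's inequality.

The location family of $g$ is differentiable in quadratic mean, with information $\omega_*^2$. Sample quantiles provide uniformly consistent tests, and $p_0$ is continuous and positive on $(-1,1)$. The Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1) therefore applies at each $\kappa\in(-1,1)$. It states that $p(\cdot\mid q^-)$ is within $o_p(1)$, in $L^1$, of a normal density with mean $\kappa+O_p(T^{-1/2})$ and variance $1/(T\omega_*^2)$.

In particular, the bounded variable $\kappa-\kappa^*$ tends to zero in probability. Also $\sup_\kappa p(\kappa\mid q^-)\le\int|\partial_\kappa p(\kappa\mid q^-)|\,d\kappa\lesssim\sqrt T$. Cauchy–Schwarz and dominated convergence now give

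$$
E\big[p(\kappa\mid q^-)e^{|\kappa-\kappa^*|}\big]=E\int p(\kappa\mid q^-)^2d\kappa+o(\sqrt T)=\frac{\omega_*\sqrt T}{2\sqrt\pi}+o(\sqrt T).
$$

With (A.7), for $\alpha>1/4$,

$$
I(\eta)\le(1+o(1))\,\frac{\omega_*^3T^{3/2}}{2\sqrt\pi}\,\frac{\delta^2}{\sigma^2}.\tag{A.8}
$$

*Step 4: conclusion.* By (A.6) for $\alpha\le1/4$ and (A.8) for $\alpha>1/4$, the total information satisfies $\sum_iI_i(\eta)\le(1+o(1))\omega_*^4/V^*$.

Put $\epsilon=M\sqrt{V^*}\to0$. Give $\eta$ the density $\epsilon^{-1}\cos^2(\pi\eta/(2\epsilon))$ on $[-\epsilon,\epsilon]$, whose Fisher information is $\pi^2/\epsilon^2$. On its support, $|G(\eta)-\gamma_*|\le\epsilon$. The van Trees inequality (Gill and Levit, 1995) gives, for every estimator,

$$
E\{\tilde\gamma-G(\eta)\}^2\ge\frac{\{Eg(\eta)\}^2}{E\sum_iI_i(\eta)+\pi^2/\epsilon^2}\ge\frac{(1+o(1))\,V^*}{1+\pi^2/(M^2\omega_*^4)}.
$$

Apply this to the projection of $\tilde\gamma$ on $[\gamma_*-\epsilon,\gamma_*+\epsilon]$, whose squared error is at most $\min\{(\tilde\gamma-\gamma^0)^2,4M^2V^*\}$. The supremum of the risk is at least its prior average. Letting $M\to\infty$ completes the proof. ∎
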